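# Branch-and-Bound for Learning Differentially Private and Certifiably Near-Optimal Rule Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch-and-bound algorithm CORELS learns provably optimal rule lists by pruning almost all candidates. Pure differential privacy (DP) forbids excluding a candidate on the basis of the data, and reconciling the two was left open by Ly et al. We show that all the standard pruning tests of CORELS can be kept. For $M$ antecedents and lists of at most $K$ rules, we sample the exponential mechanism exactly, with excess objective $O(K\ln M/\varepsilon)$. Once the penalty $\Lambda$ per rule exceeds a quantity of this order, the slowdown relative to non-private CORELS is $O(M)$ on every dataset. We also keep pure DP when the search is cut off by a node budget. Finally, we determine the price of privacy in search time. For fixed $K$ and $\varepsilon\Lambda=c\ln M$, the best possible slowdown relative to CORELS without its support test is $M^{\max(0,1-c)K\pm O(1)}$. The lower bound is unconditional for algorithms that read the data as CORELS does. It holds for all time-limited algorithms under the Strong Exponential Time Hypothesis.

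## I. Introduction

Rule lists [1] are used in medicine and criminal justice because a person can audit them. Their training data is sensitive, which calls for differential privacy [2]. Ly et al. [3] study a private greedy learner based on the Gini impurity. Bun and Fang [4] give an efficient private learner for noiseless data, whose output may use every available rule. Neither method guarantees a list that competes with the best short list on noisy data.

Without privacy, CORELS [5] gives this guarantee. Its worst-case time is exponential, but pruning makes it fast on many real datasets. The exponential mechanism [6] gives nearly the same guarantee privately, but a direct implementation enumerates all lists. Ly et al. close their paper by asking how to combine the two. They note that a pruned list has probability zero, which violates privacy, and that disabling the pruning leads back to exhaustive search.

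A useful answer must be fast on the particular datasets on which CORELS is fast. Oracle-efficient private learning [7] does not ensure this, because it calls the solver on perturbed instances. Private parameterized algorithms [8] come with worst-case bounds. We prove dataset-by-dataset guarantees:

1. **All pruning can be kept.** An $\varepsilon$-DP algorithm attains the optimal order of error with slowdown $O(M)$ relative to unmodified CORELS, provided $\varepsilon\Lambda\ge 3(K+1)\ln(2M)$ (Corollary IV.5).
2. **Time-outs can be private.** Under any node budget, an $\varepsilon$-DP algorithm returns a near-optimal list or reports a time-out. Time-outs are rare whenever the non-private search fits the budget (Theorems IV.3 and IV.6).
3. **There is a sharp threshold at $\varepsilon\Lambda=\ln M$.** Above it, the slowdown in Theorem IV.3 is linear in $M$ for fixed $K$. Below it, the exponent of $M$ must grow linearly in $K$, even if far larger errors are allowed. Our algorithm attains the optimal slope (Theorem V.1).

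Section II fixes notation, and Section III describes CORELS and the earlier tools that we use. Section IV presents the algorithms and Section V the lower bounds. Section VI discusses extensions and limits.

## II. Background

### A. Rule Lists

A dataset $D$ is a finite multiset of samples with binary labels. We are given $M\ge2$ public Boolean *antecedents*, a maximum length $K\le M$ and a public penalty $\Lambda>0$. In [5], $\Lambda=\lambda n$ for $n$ samples and a regularization parameter $\lambda$.

A *rule* is an antecedent together with a label. A *prefix* $p$ is a sequence of at most $K$ rules with distinct antecedents, and $S(p)$ is its set of antecedents. A *list* $\pi=(p,q_0)$ adds a default label $q_0$. A sample is *captured*, and labelled, by the first rule whose antecedent it satisfies. The set $\mathcal Y$ of lists has size at most $4(2M)^K$. The objective is
$$R(\pi)=\#\{\text{samples misclassified by }\pi\}+\Lambda|p|,\qquad \mathrm{OPT}=\min_{\pi\in\mathcal Y}R(\pi).$$

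### B. Differential Privacy

Two datasets are neighbours if they differ by adding or removing one sample. An algorithm is $\varepsilon$-DP if the probability of each output changes by a factor of at most $e^\varepsilon$ between neighbours. Between datasets that differ in $H$ samples, the factor is then at most $e^{\varepsilon H}$ (*group privacy*).

Let $w(\pi)=e^{-\varepsilon R(\pi)}$ and $Z=\sum_\pi w(\pi)$. The exponential mechanism [6] returns $\pi$ with probability $w(\pi)/Z$. Adding a sample multiplies each weight, and hence $Z$, by a factor in $[e^{-\varepsilon},1]$, so this mechanism is $\varepsilon$-DP.

Fix $\beta\in(0,1/2]$ and put
$$\alpha=\frac1\varepsilon\ln\frac{4(2M)^K}{\beta}.$$
Since $Z\ge e^{-\varepsilon\mathrm{OPT}}$,
$$\sum_{\pi:\,R(\pi)>\mathrm{OPT}+\alpha}w(\pi)\le\beta Z.\tag{1}$$
We assume exact real arithmetic and exact sampling from explicit finite distributions.

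## III. Building Blocks

### A. The Bounds of CORELS

Call two samples *equivalent* if they satisfy the same antecedents. For a set $S$ of antecedents, let $\mathrm{eq}(S)$ be the sum of the minority label counts over the equivalence classes that satisfy no member of $S$.

An *evaluation* of $S$ returns $\mathrm{eq}(S)$ and the number of samples of each label that satisfy no member of $S$. CORELS reads the data through evaluations, and we use them as the unit of work.

Let $e(p)$ be the number of captured samples that $p$ misclassifies, and let
$$b(p)=e(p)+\mathrm{eq}(S(p))+\Lambda|p|.$$
The *support* of a rule in a prefix is the number of samples that it captures and labels correctly. Two facts underlie the pruning in [5].

**(F1)** Appending a rule $r$ to $p$ raises $b$ by at least $\Lambda$, and $R(p,q_0)\ge b(p)$. Indeed, each equivalence class receives a single label. So a list that extends $p$ by $j$ rules has objective at least $b(p)+j\Lambda$. The increase in $b$ and the support of $r$ depend only on $(S(p),r)$, and $R(p,q_0)-b(p)$ depends only on $(S(p),q_0)$.

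**(F2)** Deleting a rule of support $c$ increases $R$ by at most $c-\Lambda$, because only those $c$ samples can become errors. So every rule of an optimal list has support at least $\Lambda$.

CORELS declines to extend $p$ in three cases:

- $b(p)+\Lambda$ is at least the best objective found so far. This combines the hierarchical, lookahead and equivalent-points bounds.
- Another retained prefix has the same antecedents and no larger value of $b$. This is the *permutation test*.
- Some rule of $p$ has support below $\Lambda$. This is the *support test*.

### B. The Size of the Search

A *state* is a set of fewer than $K$ antecedents. *Expanding* it means evaluating its at most $M$ extensions by one antecedent.

For $s\le\Lambda$, a prefix or list is *$s$-supported* if all its rules have support at least $s$. Taking $s=0$ switches the support test off. The *key* of a state is
$$\kappa_s(S)=\Lambda+\min\{b(p): p\text{ is }s\text{-supported},\ S(p)=S\},$$
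where $\min\emptyset=\infty$. For a *tolerance* $g\ge0$, define
$$N(D,g,s)=\#\{\text{states }S: S=\emptyset\text{ or }\kappa_s(S)<\mathrm{OPT}+g\}.$$

None of the three tests can eliminate a state counted by $N(D,0,\Lambda)$. CORELS therefore expands at least that many states under any scheduling policy, even if it is told the optimum in advance. This is our benchmark. Without the support test, the benchmark is $N(D,0,0)$.

The procedure $\mathtt{Search}(T,g,s)$ is best-first CORELS with a budget $1\le T\le\infty$. It expands $\emptyset$ and then further states in order of key, which by (F1) is Dijkstra's algorithm. Let $I$ be the best objective found so far, and let $\kappa^+$ be the least key of an unexpanded state. The search halts when $\kappa^+\ge I+g$ or when $T$ states have been expanded. It returns the set $X$ of expanded states and the *certificate*
$$B=\min\{\kappa^+,\,I+g\}.$$

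### C. Sampling without Enumeration

We draw on several earlier ideas. OS\* [9] and A\* sampling [10] use search bounds for exact sampling. Bhaskar et al. [11] truncate scores so that a frequent-itemset miner can implement the exponential mechanism, and Theorem IV.6 adapts their truncation. Durfee and Rogers [12] select among the top candidates and add a stopping outcome scored by the next order statistic. They discard the remaining candidates and obtain approximate DP.

Our stopping outcome is scored by an order statistic of the search keys. The unexplored lists keep their exact weights, which yields pure DP.

## IV. Differentially Private Branch-and-Bound for Rule Lists

### A. Establishing the Sensitivity of the Certificate

One sample can change both the explored set and the best list found. The certificate is nevertheless stable, even when the search is interrupted.

**Lemma IV.1 (Sensitivity of the certificate).** *Let $\kappa_{(T+1)}$ be the $(T+1)$-st smallest key, or $\infty$ if there is none. Then*
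$$B=\min\{\kappa_{(T+1)},\ \mathrm{OPT}+g\}.$$
*In particular, $B=\mathrm{OPT}+g$ if $N(D,g,s)\le T$. For $s=0$, adding a sample increases $B$ by an amount in $[0,1]$.*

*Proof.* We first show that $\kappa^+>\mathrm{OPT}$ implies $I=\mathrm{OPT}$. An optimal list is $s$-supported by (F2). If it has no rules, it is found at the start. Otherwise, removing its last antecedent gives a state of key at most OPT. That state has been expanded, and its expansion finds a list of objective OPT.

It follows that $B=\min\{\kappa^+,\mathrm{OPT}+g\}$. If $T$ states were expanded, then $\kappa^+=\kappa_{(T+1)}$. Otherwise $\kappa_{(T+1)}\ge\kappa^+\ge\mathrm{OPT}+g$. This proves the formula.

Now add a sample. If $p$ captures it, then $e(p)$ rises by 0 or 1 and $\mathrm{eq}(S(p))$ is unchanged. If not, the two roles are reversed. So every $b(p)$ and every $R(\pi)$ rises by an amount in $[0,1]$. Minima and order statistics over fixed index sets preserve this property, and for $s=0$ all the index sets are fixed. ∎

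The first paragraph of the proof has a further consequence. For $g>0$, the search expands exactly the states counted by $N(D,g,s)$ unless the budget interrupts it. It halts with $\kappa^+\ge I+g$ if and only if $N(D,g,s)\le T$.

### B. Restoring the Pruned Lists

A *candidate* is any sequence of rules followed by a default label. It need not be a valid list. Put $\rho=e^{-\varepsilon\Lambda}$ and
$$\Gamma=4MK^2\,2^KK!\sum_{j=0}^{K-1}(2M\rho)^j .$$

**Lemma IV.2 (Envelope).** *After $\mathtt{Search}(T,g,s)$, one can construct weights $u=u_{\rm in}+u_{\rm out}$ on candidates, the two parts having disjoint supports, such that:*

1. *$u\ge w$ on every $s$-supported list;*
2. *$u_{\rm in}$ is the restriction of $w$ to a set of lists that includes all $s$-supported lists with $R<B$;*
3. *the total mass of $u_{\rm out}$ is $U_{\rm out}\le M|X|\,\Gamma e^{-\varepsilon B}/K^2$.*

*Both parts can be summed and sampled with no further evaluations, after $O(M|X|)$ arithmetic operations of preprocessing.*

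*Proof.* Call a prefix *reached* if it is $s$-supported and the states of all its proper prefixes lie in $X$. Let $F(S)$ be the sum of $e^{-\varepsilon b(p)}$ over reached prefixes with $S(p)=S$.

Write $d(S,r)$ for the increase in $b$ from (F1). Then $F(\emptyset)=e^{-\varepsilon b(\emptyset)}$, and otherwise
$$F(S)=\sum_{r=(a,q)}F(S\setminus\{a\})\,e^{-\varepsilon d(S\setminus\{a\},\,r)}.$$
The sum runs over rules with $a\in S$, with $S\setminus\{a\}\in X$, and with support at least $s$ after $S\setminus\{a\}$. These sums contain at most $2M|X|$ terms in total, all known from the search. Tracing them backwards samples a reached prefix of $S$ in proportion to $e^{-\varepsilon b(p)}$. In this way, the orderings that the permutation test discards are added up and can still be drawn.

Let $u_{\rm in}(p,q_0)=w(p,q_0)$ for reached $p$. By (F1), this equals $e^{-\varepsilon b(p)}$ times a known function of $(S(p),q_0)$, so it can be summed and sampled through $F$. An $s$-supported list with $R<B$ has proper prefixes whose states have keys below $B$. Those states were expanded, which proves item 2.

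Next, take a reached prefix $p$ with $|p|<K$ and $S(p)\notin X$. For every sequence $\sigma$ of $j\in\{1,\dots,K\}$ rules and each $q_0$, set
$$u_{\rm out}(p\sigma,q_0)=e^{-\varepsilon b(p)}\rho^j.$$
A candidate determines $p$ as its shortest prefix whose antecedent set is outside $X$, so this is well defined. To sample, draw $p$ through $F$, draw $j$ in proportion to $(2M\rho)^j$, and draw $\sigma$ and $q_0$ uniformly. Every $s$-supported list outside the support of $u_{\rm in}$ has this form, and (F1) gives item 1.

At most $M|X|$ states occur as such an $S(p)$. Each has at most $2^KK!$ prefixes, and each reached one has $b(p)\ge B-\Lambda$. Hence
$$U_{\rm out}\le M|X|\cdot2^KK!\cdot\frac{e^{-\varepsilon B}}{\rho}\cdot2\sum_{j=1}^K(2M\rho)^j,$$
which is item 3. ∎

### C. Private Search under a Node Budget

Algorithm 1 treats a time-out, written $\bot$, as one more outcome of the exponential mechanism.

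> **Algorithm 1: DP-CORELS**
>
> **Input:** dataset $D$. **Parameters:** $K,\Lambda,\varepsilon,\beta$, budget $T$, tolerance $g\ge0$.
>
> 1. Compute $(X,B)\gets\mathtt{Search}(T,g,0)$ and build $u$ by Lemma IV.2.
> 2. Give $\bot$ the weight $w_\bot=\beta e^{-\varepsilon(B-g)}$.
> 3. Draw an outcome in proportion to the weights $u$ and $w_\bot$.
> 4. If it is $\bot$, return $\bot$. If it is a valid list $\pi$, return it with probability $w(\pi)/u(\pi)$.
> 5. If nothing was returned, go to line 3.

**Theorem IV.3 (Private search under a budget).** *For every $T$ and $g$, Algorithm 1 is $\varepsilon$-DP. On every dataset:*

1. *conditioned on not being $\bot$, its output follows the exponential mechanism exactly;*
2. *it returns a list with $R>\mathrm{OPT}+\alpha$ with probability at most $\beta$;*
3. *if $N(D,g,0)\le T$, it returns $\bot$ with probability at most $\beta$;*
4. *its expected number of evaluations is $O\big(MT(1+\Gamma e^{-\varepsilon g}/\beta)\big)$.*

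*Proof.* Every list is 0-supported, so $u\ge w$ on $\mathcal Y$. One trial returns $\pi$ with probability proportional to $w(\pi)$, and $\bot$ with probability proportional to $w_\bot$. Therefore
$$\Pr[\pi]=\frac{w(\pi)}{Z+w_\bot},\qquad\Pr[\bot]=\frac{w_\bot}{Z+w_\bot}.\tag{2}$$
This law depends on the search only through $B$. By Lemma IV.1, adding a sample multiplies every numerator in (2), and hence the denominator, by a factor in $[e^{-\varepsilon},1]$. This proves privacy.

Item 1 follows from (2), and item 2 from (1). If $N(D,g,0)\le T$, then $w_\bot=\beta e^{-\varepsilon\mathrm{OPT}}\le\beta Z$, which gives item 3.

Only draws from $u_{\rm out}$ can be rejected. The expected number of trials is thus at most
$$1+\frac{U_{\rm out}}{w_\bot}\le1+\frac{MT\,\Gamma e^{-\varepsilon g}}{\beta K^2}.$$
A trial needs at most $K$ evaluations, and the search at most $1+MT$. ∎

Item 2 is the private form of the optimality certificate, and it holds whether or not the search finished. We call the expected number of evaluations divided by $MT$ the *slowdown*.

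**Choice of tolerance.** With $g=\varepsilon^{-1}\ln(\Gamma/\beta)$, the slowdown is constant. For example, take $M=100$, $K=5$, $\Lambda=60$, $\varepsilon=1$ and $\beta=0.01$. Then $g<23$ and $\alpha<33$, both measured in samples. With $g=0$, we compete with the exact search. For fixed $K$ and $\beta$, and any $g$, the slowdown is
$$O(M\Psi),\qquad\text{where }\Psi=\max\{1,\ M^Ke^{-\varepsilon(K\Lambda+g)}\}.\tag{3}$$

**Hiding the running time.** The number of rejections can leak information [13]. To prevent this, fix $\zeta\le1/2$, pad the search to its budget, and run exactly $\lceil(1+MT\Gamma e^{-\varepsilon g}/\beta)\ln(1/\zeta)\rceil$ padded trials. Keep the first accepted outcome, or $\bot$ if there is none, which has probability at most $\zeta$. Finally, replace the answer by $\bot$ with probability $\beta$.

Compare this with applying the same final step to (2). The probability of each list changes by a factor in $[1-\zeta,1]$, and that of $\bot$ by a factor in $[1,1+\zeta/\beta]$. The result is $(\varepsilon+\zeta/\beta)$-DP and performs a fixed amount of work.

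### D. Keeping the Support Test

A prefix that fails the support test may have a very small bound $b$, so Lemma IV.2 does not control the weight of its extensions. We recover these lists by running the deletion argument (F2) backwards. Put $\Delta=\varepsilon^{-1}\ln(4MK)$.

**Theorem IV.4 (Exact sampling with all tests).** *Let $g>0$, $s\le\Lambda-\Delta$ and $N=N(D,g,s)$. The exponential mechanism can be sampled exactly by expanding $N$ states and making $O(K^2+MN\Gamma e^{-\varepsilon g})$ further evaluations in expectation.*

*Proof.* Given a list $\pi$, repeatedly delete the first rule whose current support is below $s$. This ends, after $j$ steps say, at an $s$-supported list $\pi_0$. By (F2), each step lowers $R$ by at least $\Delta$. Hence
$$w(\pi)\le(4MK)^{-j}w(\pi_0).\tag{4}$$

Run $\mathtt{Search}(\infty,g,s)$ and build $u$, of total mass $U$. Repeat the following trial.

1. Draw a candidate $\pi_0$ from $u/U$, and draw $j\ge0$ with probability $2^{-j-1}$.
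2. Perform $j$ insertions, each uniform among the $2MK$ pairs of a rule and a position in $\{1,\dots,K\}$.
3. Reject unless the result is a valid list $\pi$ whose complete deletion sequence is the reverse of these insertions.
4. Accept with probability $(4MK)^jw(\pi)/u(\pi_0)$.

The last quantity is at most 1 by (4) and Lemma IV.2. Exactly one proposal for each list $\pi$ passes step 3. A trial therefore returns $\pi$ with probability
$$\frac{u(\pi_0)}U\cdot\frac{2^{-j-1}}{(2MK)^j}\cdot\frac{(4MK)^jw(\pi)}{u(\pi_0)}=\frac{w(\pi)}{2U}.$$
So the output law is exact.

Since $B=\mathrm{OPT}+g$ and $U\le Z+U_{\rm out}$, the expected number of trials is $2U/Z\le2+2MN\Gamma e^{-\varepsilon g}/K^2$. Computing a deletion sequence takes at most $K^2$ evaluations. ∎

Raising the penalty slightly lets us compete with CORELS at its own thresholds.

**Corollary IV.5 (Competing with unmodified CORELS).** *Suppose $\varepsilon\Lambda\ge3(K+1)\ln(2M)$, and let $N_0=N(D,0,\Lambda)$. There is an $\varepsilon$-DP algorithm that, on every dataset, expands at most $1+MN_0$ states and makes $O(M^2N_0)$ evaluations in expectation. Its output satisfies $R\le\mathrm{OPT}+3\alpha$ with probability at least $1-\beta$.*

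*Proof.* Apply Theorem IV.4 with penalty $\Lambda+\Delta$, with $s=\Lambda$ and with $g=(K+3)\ln(2M)/\varepsilon$. For this penalty $2M\rho\le1/2$, so
$$\Gamma\le8MK^2\,2^KK!\le(2M)^{K+3}=e^{\varepsilon g}.$$
Also $\Delta\le2\ln(2M)/\varepsilon$, which gives $K\Delta+g\le\Lambda$ and $K\Delta\le2\alpha$.

The new penalty raises each objective by an amount in $[0,K\Delta]$. With (1), this proves the error bound.

Each nonempty expanded state has a $\Lambda$-supported prefix $p$ that satisfies, in terms of the original penalty,
$$b(p)+\Lambda<\mathrm{OPT}+K\Delta+g\le\mathrm{OPT}+\Lambda.$$
Removing the last rule of $p$ gives a state of key at most $b(p)<\mathrm{OPT}$, which is counted by $N_0$. Each such state has at most $M$ extensions. ∎

The support test can also be combined with a budget. Lemma IV.1 no longer gives low sensitivity, because one sample can admit a rule and open a large subtree. We use instead the largest tolerance that the budget can afford.

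**Theorem IV.6 (All tests under a budget).** *Let $G=\lceil4\alpha\rceil$. There is an $\varepsilon$-DP algorithm that makes $O(MT\log(G+1))$ evaluations in expectation on every dataset. It returns a list with $R>\mathrm{OPT}+2\alpha$ with probability at most $2\beta$. If $N(D,G,\Lambda-G)\le T$, it returns $\bot$ with probability at most $\beta$.*

*Proof.* Let $\mu$ be the largest $t\in\{1,\dots,G\}$ with $N(D,t,\Lambda-t)\le T$, or 0 if there is none. This count is nondecreasing in $t$. By the remark after Lemma IV.1, binary search finds $\mu$ with $O(\log(G+1))$ calls to $\mathtt{Search}$.

Between neighbours $D$ and $D'$, each support, each $b(p)-\mathrm{OPT}$ and each $R(\pi)-\mathrm{OPT}$ changes by at most 1. Hence $N(D',t-1,\Lambda-t+1)\le N(D,t,\Lambda-t)$, and $\mu$ changes by at most 1.

Put $\eta=\varepsilon/2$ and sample in proportion to
$$v(\pi)=e^{-\eta\min\{R(\pi)-\mathrm{OPT},\,\mu\}},\qquad v(\bot)=|\mathcal Y|e^{-\eta\mu}/\beta.$$
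Each weight changes by a factor of at most $e^\eta$ between neighbours, so this is $\varepsilon$-DP.

If $\mu=0$, all lists have weight 1 and OPT is not needed. If $\mu\ge1$, then $\mathtt{Search}(T,\mu,\Lambda-\mu)$ finds OPT. By (F2), every list with $R<\mathrm{OPT}+\mu$ is $(\Lambda-\mu)$-supported. Build $u_{\rm in}$ with $\eta$ in place of $\varepsilon$. On $\mathcal Y$, the function $e^{\eta\mathrm{OPT}}u_{\rm in}+e^{-\eta\mu}$ lies between $v$ and $2v$, so rejection sampling takes at most two trials in expectation.

The total weight is at least $\max\{1,v(\bot)\}$. The lists with $R>\mathrm{OPT}+2\alpha$ weigh at most
$$|\mathcal Y|(e^{-\varepsilon\alpha}+e^{-\eta\mu})\le\beta+\beta v(\bot),$$
which gives the error bound. Finally, $\mu=G$ implies $v(\bot)\le\beta$. ∎

## V. The Price of Privacy

### A. Search Time

We now show that the factor $\Psi$ in (3) is necessary. Let $M=Km$, and take the antecedents to be the coordinates of $x\in\{0,1\}^M$. Put $H=\lceil K\Lambda+g\rceil$, and let $Q>H$ be any integer.

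Call $D$ *easy* if some list makes no errors and $N(D,g,0)\le2^K$. A run *succeeds* if it returns a list with fewer than $Q$ errors. Since $Q$ may be far larger than $K\Lambda+\alpha$, this can be a very weak demand.

**Theorem V.1 (Lower bounds on search time).** *Let $A$ be $\varepsilon$-DP, with $\varepsilon\le1$.*

*(a) Suppose $A$ reads the data only through evaluations. If on every easy dataset it succeeds within $t$ evaluations with probability at least $1/2$, then*
$$t+1\ge m^Ke^{-\varepsilon H}/20.$$
*No bound is assumed on its work on other datasets.*

*(b) Assume the randomized Strong Exponential Time Hypothesis (SETH). Fix $K\ge3$, and let $\varepsilon,\Lambda,g,Q$ be computable from $M$ in polylogarithmic time. Let $A$ have unrestricted access to the distinct samples and their multiplicities. Suppose that it succeeds with probability at least $1/2$ on easy datasets. Suppose also that it takes expected time at most $t(M)$ on all datasets with at most $2KM$ distinct samples, each of multiplicity at most $Q$. Then there is no $\gamma>0$ for which $t(M)=O(M^{K-\gamma}e^{-\varepsilon H})$.*

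The proof is in Appendix B. We add to a hard instance $H$ copies of one sample, which lets CORELS prune every wrong rule immediately. Group privacy limits the value of this hint to a factor $e^{\varepsilon H}$. Georgiev and Hopkins [14] use group privacy in a related way to derive computational barriers for private estimation.

Fix $K$ and $\beta=1/10$. By (3), part (a) and Markov's inequality, the best slowdown of an evaluation-based algorithm with the guarantees in items 2 and 3 of Theorem IV.3 lies between $\Omega(\Psi/M)$ and $O(M\Psi)$. On the datasets of part (b), an evaluation takes time $\tilde O(M^2)$. So under SETH, unrestricted access saves at most a fixed power of $M$.

Taking $g=0$ and $\varepsilon\Lambda=c\ln M$, the optimal slowdown is
$$M^{\max(0,\,1-c)K\,\pm\,O(1)},$$
where the $O(1)$ does not depend on $K$ or $c$.

### B. Accuracy

A standard packing argument [15], given in Appendix C, shows that our error has the optimal order when $K\le M^{1-\Omega(1)}$.

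**Proposition V.2.** *Let $M=Km$ with $m>16$, and let $h=\lceil\ln(m/16)/(2\varepsilon)\rceil-1$. For every $\Lambda$ and every $\varepsilon$-DP algorithm, there is a dataset on which the probability of returning a list with $R<\mathrm{OPT}+Kh/2$ is below $1/2$.*

## VI. Discussion

Pruning is compatible with pure DP, because a pruned list can keep its exact probability without being visited. The sparsity penalty determines what this costs. Each extra rule multiplies the number of continuations by about $M$ and their weight bound by $e^{-\varepsilon\Lambda}$. Theorem V.1 shows that other private algorithms face the same balance.

The proof of Theorem IV.3 uses little that is specific to rule lists. It needs a public search tree whose keys are nondecreasing along paths, and keys and objectives that rise by an amount in $[0,1]$ when a sample is added. It also needs a public envelope for the continuations of a node. Sparse decision trees [16] are a natural next application.

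Three questions remain open:

- The factor $2^KK!$ in $\Gamma$ may be avoidable, and we determine the optimal slowdown only for fixed $K$.
- Against CORELS with its support threshold exactly at $\Lambda$, we locate the critical value of $\varepsilon\Lambda$ only between $\ln M$ and $3(K+1)\ln(2M)$, for algorithms run to completion.
- Approximate DP may allow a lower threshold.

Our results are theoretical, and we report no experiments.

## Appendix A. A Key Result from the Literature

In the *$K$-cover problem* we are given $K$ families, each consisting of $m$ subsets of a common universe. We must decide whether one set can be chosen from each family so that their union is the universe. This is the $K$-orthogonal-vectors problem with the sets complemented.

We use the following consequence of the split-and-list reduction [17], [18] and the sparsification lemma [19]. Under randomized SETH, for every $K\ge2$ and $\gamma>0$ there is a constant $C$ such that no bounded-error algorithm solves $K$-cover on universes of size $C\log m$ in time $O(m^{K-\gamma})$.

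## Appendix B. Proof of Theorem V.1

### A. Guards and Hints

Split the antecedents into $K$ blocks of size $m$. A *transversal* contains exactly one antecedent from each block. The *guards* are $Q$ copies of each of the following samples:

- a negative sample that satisfies no antecedent;
- for each antecedent $a$ and block $j$, a positive sample $z_{a,j}$ that satisfies exactly $a$ and the members of block $j$.

Let $D$ consist of the guards and further positive samples, each of multiplicity at least $Q$. A *cover* is a transversal such that every positive sample satisfies one of its members.

For a cover $v$, form $D_v$ by adding $H$ copies of the *hint*. This is the negative sample that satisfies exactly the antecedents outside $v$.

**Lemma B.1.** *The dataset $D_v$ is easy. The antecedents of any list with fewer than $Q$ errors on $D_v$ form a cover.*

*Proof.* The list that uses $v$ with labels 1 and default 0 makes no errors, so $\mathrm{OPT}\le K\Lambda$.

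Take a prefix with an antecedent outside $v$, and let $(a,q)$ be its first such rule. This rule captures all the hints, so it makes $H$ errors if $q=1$. Fewer than $K$ rules precede it, so some block $j$ is unused by them. The rule therefore captures $z_{a,j}$, and makes $Q$ errors if $q=0$. In both cases $b\ge H\ge\mathrm{OPT}+g$. So only subsets of $v$ are counted by $N(D_v,g,0)$.

A list with fewer than $Q$ errors classifies all of $D$ correctly. The negative guard forces default 0, so every positive sample must be captured. The guards $z_{a,j}$ with $a$ in block $j$ force the use of every block. Since the list has at most $K$ rules, its antecedents form a cover. ∎

### B. Part (a)

Let $\nu=\lceil4e^{\varepsilon H}\rceil\le5e^{\varepsilon H}$. If $\nu>m^K$, the claim is trivial. Otherwise let $V$ be a uniformly random set of $\nu$ transversals. We build a dataset whose covers are exactly $V$, and whose evaluations reveal only membership in $V$.

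For each set $P$ with at most one antecedent per block, let $x_P$ be the positive sample that satisfies exactly the antecedents outside $P$. Let $D^V$ consist of the guards and $Qf(P)$ copies of each $x_P$, where
$$f(P)=f_0(P)-\sum_{v\in V:\,v\supseteq P}(-1)^{K-|P|},\qquad f_0(P)=\begin{cases}1&|P|=K,\\ m^K&|P|<K.\end{cases}$$
These multiplicities are nonnegative, and $f(P)=\mathbf 1[P\notin V]$ for transversals. A set $S$ fails to capture $x_P$ exactly when $S\subseteq P$. Hence the covers are exactly $V$.

The sum of $(-1)^{K-|P|}$ over $S\subseteq P\subseteq v$ equals $\mathbf 1[S=v]$. Therefore
$$\sum_{P\supseteq S}f(P)=\sum_{P\supseteq S}f_0(P)-\mathbf 1[S\in V].$$
For $v\in V$, we also have $\mathrm{eq}\equiv0$ on $D^V_v$, because some list makes no errors. So the evaluation of $S$ on $D^V_v$ depends only on $S$, $v$ and the bit $\mathbf 1[S\in V]$.

Draw $v$ uniformly from $V$ and run $A$ on $D^V_v$. By Lemma B.1, a successful run returns a list whose antecedent set lies in $V$. There are two cases.

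*The set is $v$.* For fixed $V$, group privacy bounds the probability of this event by
$$\frac1\nu\sum_{v\in V}e^{\varepsilon H}\Pr[A(D^V)\text{ has antecedent set }v]\le\frac{e^{\varepsilon H}}\nu\le\frac14.$$

*The set lies in $V\setminus\{v\}$.* Fix $v$ and the coins of $A$. Simulate $A$ for up to $t$ evaluations, answering as if $V=\{v\}$. Together with the output, this names at most $t+1$ sets, independently of $V\setminus\{v\}$. The true run agrees with the simulation until one of these sets lies in $V\setminus\{v\}$. Each does so with probability at most $(\nu-1)/(m^K-1)\le\nu/m^K$.

Thus $1/2\le1/4+(t+1)\nu/m^K$, which proves (a). ∎

### C. Part (b)

Suppose $t(M)=O(M^{K-\gamma}e^{-\varepsilon H})$, where we may take $\gamma<1$. Given a $K$-cover instance with a universe of size $C\log m$, identify its sets with the antecedents and its families with the blocks.

Let $D$ contain the guards and, for each element of the universe, a positive sample that satisfies exactly the sets containing that element. Give every distinct sample multiplicity $Q$. For large $M$, there are at most $2KM$ distinct samples, and $D$ can be built in time $\tilde O(M^2)$. Its covers are the solutions of the instance.

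If a cover $v$ exists, Lemma B.1 shows that $A(D_v)$ yields a cover with probability at least $1/2$. By group privacy, $A(D)$ does so with probability at least $e^{-\varepsilon H}/2$. The reduction never needs to construct $D_v$.

Run $A(D)$ independently $\lceil10e^{\varepsilon H}\rceil$ times and check each output. Abort if the total time exceeds ten times the bound on its expectation. This finds a cover, if there is one, with probability at least $1-e^{-5}-1/10$, and it never reports a false one. It takes time $O(m^{K-\gamma/2})$ for every $C$, contradicting Appendix A. ∎

## Appendix C. Proof of Proposition V.2

Let $D$ consist of the guards alone, with $Q>K\Lambda+Kh$. For a transversal $v$ and each $a\in v$, add $h$ copies of the positive sample that satisfies only $a$. The resulting dataset $E_v$ differs from $D$ in $Kh$ samples and has $\mathrm{OPT}\le K\Lambda$.

A list with $R<\mathrm{OPT}+Kh/2$ on $E_v$ classifies all the guards correctly. It therefore uses a transversal with default 0. It makes $h$ errors for each block in which it differs from $v$, so it differs from $v$ in fewer than $K/2$ blocks. Any one list is this close to at most $2^Km^{K/2}$ transversals.

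Suppose the algorithm returned such a list with probability at least $1/2$ on every $E_v$. Applying group privacy and summing over $v$ gives
$$\tfrac12m^Ke^{-\varepsilon Kh}\le2^Km^{K/2}.$$
This implies $h\ge\ln(m/16)/(2\varepsilon)$, contrary to the choice of $h$. ∎
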